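\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{{\bf E}\,}
\newcommand{\PP}{{\bf P}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}

{\bf WEAK COMPACTNESS IN THE UNIFORM CENTRAL LIMIT}

\vspace{3mm}

{\bf THEOREM FOR MARTINGALES: A SHORT PROOF.}

\vspace{7mm}

{\sc Abstract.}

\end{center}

L.~Sirota showed that normalized sums of martingale difference random fields have weakly compact distributions in the space of continuous functions, provided that their variances are bounded at one point and an entropy integral of Grand Lebesgue type converges. We give a short self-contained proof, including the existence of continuous modifications. No modulus of continuity is estimated: the compact sets are written down explicitly, and continuity follows by averaging paths over events. The proof allows the factor $\sqrt p$ in place of $p/\log p$ in the entropy integral, so it treats power and exponential tails together.

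\section{Notations. The problem and earlier work.}

The following objects are fixed throughout.

\vspace{3mm}

{\bf A.} A probability space $(\Omega,F,\PP)$ with a filtration $F(i)$, $i\ge0$. We write $|\zeta|_p=(\E|\zeta|^p)^{1/p}$.

\vspace{3mm}

{\bf B.} A non-empty set $X$. For a semi-distance $d$ on $X$, the space $C(X,d)$ consists of the bounded $d$-continuous functions and carries the supremum norm.

\vspace{3mm}

{\bf C.} Real or complex random fields $\xi_i(x)$, $x\in X$, $i\ge1$, which are martingale differences for each $x$. Thus $\xi_i(x)$ is integrable and $F(i)$-measurable, and $\E(\xi_i(x)\mid F(i-1))=0$. We put
$$
\eta_n(x)=n^{-1/2}\sum_{i=1}^n\xi_i(x). \eqno(1.1)
$$

{\bf Definition 1.1.} A sequence $\{\eta_n\}$ of random elements of $C(X,d)$ is {\it tight} if for each $\delta>0$ some compact set $K\subset C(X,d)$ satisfies $\sup_n\PP(\eta_n\notin K)\le\delta$.

\vspace{3mm}

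By Prokhorov's theorem, a tight sequence has a weakly (relatively) compact family of distributions. If its finite-dimensional distributions have a Gaussian limit, the Central Limit Theorem (CLT) in $C(X,d)$ follows. As in \cite{Sirota}, {\it the problem is to prove tightness}.

\vspace{3mm}

For the scalar martingale CLT see \cite{Hall}, and for a uniform version under another entropy hypothesis see \cite{Bae}. Our subject is the main result of Sirota \cite[Theorem 2.1]{Sirota}. It is derived there from two quoted results: a Burkholder--Rosenthal type inequality of Os\c{e}kowski, and a compactness theorem for random fields from a monograph of Ostrovsky.

The shortest route we know through the existing literature combines Rio's inequality \cite{Rio}, the Dudley--Pisier estimate of the modulus of continuity (\cite[Section 11.1]{Ledoux}, \cite[Theorem 2.2.4]{Vaart}) and the Arzel\`a--Ascoli criterion. The tightness theorem of \cite{KU} also goes through the modulus. We keep Rio's inequality, which we prove, and the elementary chaining bound for a supremum. We need neither the modulus estimate nor the criterion. Section 3 gives the comparison and the origin of each ingredient.

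\section{Uniform CLT for martingales under an entropy condition.}

Let $I\subset[2,\infty)$ be non-empty and let $\psi:I\to(0,\infty)$. The Grand Lebesgue norm and the associated semi-distance on $X$ are
$$
\|\zeta\|_{G\psi}=\sup_{p\in I}\frac{|\zeta|_p}{\psi(p)},\qquad
\overline d(x,y)=\sup_n\Big(\frac1n\sum_{i=1}^n\|\xi_i(x)-\xi_i(y)\|_{G\psi}^2\Big)^{1/2}. \eqno(2.1)
$$
For a semi-distance $d$ of finite diameter $D$, let $N(\epsilon)$ be the least number of closed balls of radius $\epsilon$ that cover $X$, and let $H(\epsilon)=\log N(\epsilon)$. Put
$$
J(\psi,d)=\int_0^D\inf_{p\in I}\,\psi(p)\,(2N(\epsilon))^{1/p}\,d\epsilon,\qquad
\sigma^2=\inf_{x\in X}\sup_n\frac1n\sum_{i=1}^n\E|\xi_i(x)|^2. \eqno(2.2)
$$
The integrand is the function denoted by $\exp\psi_*(\log2+H(\epsilon))$ in \cite{Sirota}. If $J(\psi,d)$ is finite, so is $N(\epsilon)$ for every $\epsilon>0$. Finally, put
$$
\psi_R(p)=\frac p{\log p}\,\psi(p),\qquad \widetilde\psi(p)=\sqrt p\,\psi(p).
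$$
Since $\log p\le\sqrt p$, we have $\widetilde\psi\le\psi_R$.

\vspace{4mm}

{\bf Lemma 2.1} (Rio \cite{Rio}). {\it If $p\ge2$ and $\zeta_1,\dots,\zeta_n\in L_p$ are real martingale differences, then}
$$
|\zeta_1+\dots+\zeta_n|_p^2\le(p-1)\big(|\zeta_1|_p^2+\dots+|\zeta_n|_p^2\big).
$$

{\bf Proof.} By induction it suffices to show that $|U+V|_p^2\le|U|_p^2+(p-1)|V|_p^2$ when $U,V\in L_p$ and $\E(V\mid U)=0$. We may assume $|U|_p>0$. The function $h(t)=\E|U+tV|^p$ is convex, and it is of class $C^2$ by dominated convergence. Also $h'(0)=p\,\E|U|^{p-2}UV=0$, so $h\ge h(0)>0$. By H\"older's inequality,
$$
h''=p(p-1)\,\E|U+tV|^{p-2}V^2\le p(p-1)\,h^{1-2/p}\,|V|_p^2 .
$$
As $2/p\le1$, this gives $(h^{2/p})''\le\frac2p\,h^{2/p-1}h''\le2(p-1)|V|_p^2$. Integrate twice from $0$ and set $t=1$. \hfill$\Box$

\vspace{4mm}

{\bf Theorem 2.1.} {\it Let $d\ge\overline d$ be a bounded semi-distance on $X$, and let $\sigma^2<\infty$. Assume that $J(\psi_R,d)<\infty$, or only that
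$$
J(\widetilde\psi,d)<\infty. \eqno(2.3)
$$
Then the fields $\xi_i$ and $\eta_n$ have modifications with uniformly $d$-continuous paths, and for these modifications the sequence $\{\eta_n\}$ is tight in $C(X,d)$.}

\vspace{3mm}

Theorem 2.1 of \cite{Sirota} is the case $I=(2,B)$, $2<B\le\infty$, with the natural function $\psi(p)=\sup_{i,x}|\xi_i(x)|_p$, the semi-distance $d=\overline d\le2$, and $J(\psi_R,\overline d)<\infty$.

\vspace{3mm}

{\bf Proof.} Real and imaginary parts satisfy the same hypotheses, so we take the fields to be real. Lemma 2.1 and (2.1) give
$$
|\eta_n(x)-\eta_n(y)|_p\le\widetilde\psi(p)\,d(x,y),\qquad p\in I. \eqno(2.4)
$$
Since martingale differences are orthogonal and $\sigma^2<\infty$, there is a point $x_0$ with $a_0:=\sup_n|\eta_n(x_0)|_2<\infty$.

\vspace{3mm}

{\bf 0. Nets.} Let $\epsilon_k=2^{-k}D$ and $T_0=\{x_0\}$. For $k\ge1$ let $T_k$ be an $\epsilon_k$-net with $N(\epsilon_k)$ points, and for $t\in T_k$ choose $\pi_kt\in T_{k-1}$ with $d(t,\pi_kt)\le\epsilon_{k-1}$. The set $S=\bigcup_kT_k$ is countable and dense. For $f:S\to\mathbb R$ define the seminorms
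$$
\Delta_0f=|f(x_0)|,\qquad\Delta_kf=\max_{t\in T_k}|f(t)-f(\pi_kt)|.
$$
Since $\max_{T_k}|f|\le\max_{T_{k-1}}|f|+\Delta_kf$, we have
$$
\|f\|:=\sup_S|f|\le\sum_{k\ge0}\Delta_kf. \eqno(2.5)
$$
Until the last paragraph of the proof, we regard $\eta_n$ as a function on $S$.

\vspace{3mm}

{\bf 1. Moments.} For $k\ge1$ and $p\in I$, inequality (2.4) gives
$$
\E\Delta_k\eta_n\le\Big(\sum_{t\in T_k}\E|\eta_n(t)-\eta_n(\pi_kt)|^p\Big)^{1/p}
\le\epsilon_{k-1}\,\widetilde\psi(p)\,N(\epsilon_k)^{1/p}.
$$
Let $a_k$ be the infimum of the right side over $p\in I$. As $\epsilon_{k-1}=4(\epsilon_k-\epsilon_{k+1})$ and $N$ is non-increasing, $\sum_{k\ge1}a_k\le4J(\widetilde\psi,d)<\infty$. Hence there are weights $1\le w_k\uparrow\infty$ with $C:=\sum_{k\ge0}w_ka_k<\infty$. By Markov's inequality,
$$
\sup_n\PP(\eta_n\notin K_M)\le\frac CM,\qquad\mbox{where }\
K_M=\Big\{f:\ \sum_{k\ge0}w_k\Delta_kf\le M\Big\}. \eqno(2.6)
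$$

{\bf 2. Compactness.} Each $K_M$ is compact in $\ell^\infty(S)$. Indeed, its elements are bounded by $M$, so every sequence in $K_M$ has a subsequence $f_j$ converging pointwise to some $f$. Fatou's lemma gives $f\in K_M$. By (2.5), for every $l$,
$$
\|f_j-f\|\le\sum_{k<l}\Delta_k(f_j-f)+\frac{2M}{w_l}.
$$
The sum involves finitely many points, so it tends to $0$ as $j\to\infty$. Since $w_l\to\infty$, we get $\|f_j-f\|\to0$.

\vspace{3mm}

{\bf 3. Continuity.} Fix $n$ and $p\in I$. By (2.6), outside a null set $\eta_n$ lies in $\bigcup_{M=1}^\infty K_M$. By step 2 this union has a countable dense subset $\{u_j\}$. Discard that null set, and also those of the countably many events
$$
A_{j,m}=\{\|\eta_n-u_j\|\le1/m\}
$$
that have probability zero. For each $m$, any remaining $\omega$ belongs to an event $A=A_{j,m}$ with $\PP(A)>0$. The average path $g(x)=\E(\eta_n(x)\mid A)$ is within $1/m$ of $u_j$. Together with (2.4), this gives
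$$
\|\eta_n(\cdot,\omega)-g\|\le\frac2m,\qquad
|g(x)-g(y)|\le\frac{\widetilde\psi(p)}{\PP(A)}\,d(x,y).
$$
So $\eta_n(\cdot,\omega)$ is a uniform limit of Lipschitz functions. It therefore belongs to the closed subspace $W\subset\ell^\infty(S)$ of uniformly continuous functions.

\vspace{3mm}

Extension by continuity embeds $W$ isometrically in $C(X,d)$. The extension of $\eta_n|_S$, taken to be $0$ on the discarded set, is a modification of $\eta_n$ by (2.4). It is Borel measurable, since its range is separable and its distance to any given element is a countable supremum of random variables. By (2.6) it lies in the compact set $K_M\cap W$ with probability at least $1-C/M$, which proves tightness. Finally, $\xi_i=\sqrt i\,\eta_i-\sqrt{i-1}\,\eta_{i-1}$, with $\eta_0=0$, gives the modifications of the $\xi_i$. \hfill$\Box$

\vspace{4mm}

{\bf Remark 2.1.} The result does not depend on how two conventions of \cite{Sirota} are read. First, a $d$-separable field is indistinguishable from its continuous modification, so separable fields $\xi_i$ are themselves continuous almost surely. Second, for the natural function one may let the infimum in $J(\psi_R,\overline d)$ run over $1<p\le2$ as well, without affecting convergence. The added terms are at least $e\,\psi(1)(2N)^{1/2}$, which dominates a positive constant multiple of the term with any fixed $p\in(2,B)$.

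\vspace{3mm}

{\bf Example 2.1.} Take $I=\{r\}$ with $r\ge2$ and $\psi(r)=1$, and suppose that $d(x,y)=\sup_i|\xi_i(x)-\xi_i(y)|_r$ is bounded. Then (2.3) is Pisier's condition $\int_0^DN(\epsilon)^{1/r}d\epsilon<\infty$.

\vspace{3mm}

We turn to the exponential level, which is treated in \cite{Sirota} by a separate tail inequality and a second compactness theorem. For $q>0$ put
$$
\rho_q(x,y)=\sup_i\,\sup_{p\ge2}\,p^{-1/q}\,|\xi_i(x)-\xi_i(y)|_p,\qquad\gamma=\frac12+\frac1q=\frac{2+q}{2q}.
$$

{\bf Theorem 2.2} (\cite[Theorem 2.2]{Sirota}). {\it Let $\rho_q$ be bounded, with diameter $D$ and entropy $H$. If $\sigma^2<\infty$ and
$$
\int_0^DH(\epsilon)^\gamma\,d\epsilon<\infty, \eqno(2.7)
$$
then the conclusions of Theorem 2.1 hold with $d=\rho_q$.}

\vspace{3mm}

{\bf Proof.} Take $I=[2,\infty)$ and $\psi(p)=p^{1/q}$, so that $\rho_q\ge\overline d$ and $\widetilde\psi(p)=p^\gamma$. The choice $p=2+H(\epsilon)$ bounds the integrand of $J(\widetilde\psi,\rho_q)$ by $e\,(2+H(\epsilon))^\gamma$. Thus (2.3) holds. \hfill$\Box$

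\vspace{4mm}

{\bf Example 2.2.} The best exponent in (2.7) is left open in \cite{Sirota}. The following example, which is not used in the proofs above, shows that $\gamma$ cannot be lowered. For the related optimality of exponents in martingale large deviations, see \cite{LV}, \cite{Fan}.

Let $X=\{2,3,\dots\}\cup\{\infty\}$. Take symmetric signs $\theta_i,\theta_{ij}$ and variables $Z_j\ge0$ with $\PP(Z_j>u)=e^{-u^q}$, all independent. Set
$$
\xi_i(\infty)=\theta_i,\qquad\xi_i(j)=\theta_i+(\log j)^{-\gamma}Z_j\,\theta_{ij}\,{\bf 1}\{i\le j\}.
$$
These are martingale differences for the filtration they generate, and $\sigma^2=1$. Since $\eta_n(j)-\eta_n(\infty)\to0$ for each $j$, the finite-dimensional distributions converge to those of a continuous non-zero Gaussian field. We have $\rho_q(j,\infty)=c(\log j)^{-\gamma}$ with $c=c(q)<\infty$. Hence $(X,\rho_q)$ is compact, $H(\epsilon)\le(c/\epsilon)^{1/\gamma}$, and $\int_0^DH^\beta d\epsilon<\infty$ for $0<\beta<\gamma$.

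The events $\{Z_j>n^{1/q},\ \theta_{1j}=\dots=\theta_{nj}=1\}$, $8^n\le j<2\cdot8^n$, are independent and have probability $(2e)^{-n}$ each. As $8>2e$, one of them occurs with probability tending to $1$. For such an index $j$,
$$
\eta_n(j)-\eta_n(\infty)\ge(n/\log j)^\gamma\ge(\log16)^{-\gamma}.
$$
Compact subsets of $C(X,\rho_q)$ are equicontinuous at the point $\infty$, so $\{\eta_n\}$ is not tight.

\section{Concluding remarks.}

{\bf A. What has been removed.} Bounding the modulus of continuity takes more work than bounding the supremum. Chaining over pairs of points replaces $N$ by $N^2$, which the hypothesis does not allow at the power level. The proofs in \cite{Ledoux}, \cite{Vaart} therefore follow each point of a finite subset down its chain to a coarse net. They select a representative close pair for each pair of chain ends that admits one, and compare every close pair with its representative. They then pass to the whole space and balance two scales. Tightness requires the Arzel\`a--Ascoli criterion in addition.

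Steps 2 and 3 replace all of this, and the only chaining left is the one-line induction (2.5). The price is that we obtain no rate for the modulus of continuity; the theorem asserts none. If the paths are assumed continuous on a compact space $(X,d)$, as in the usual setting of the CLT in Banach spaces, the averaging in step 3 can be omitted too.

\vspace{3mm}

{\bf B. Origin of the ingredients.} The proof of Lemma 2.1 is the standard second derivative computation behind the 2-smoothness of $L_p$; see \cite{BCL}, \cite{Pinelis}. Inequality (2.5) and the bound on $\E\Delta_k\eta_n$ belong to the classical method of Kolmogorov, Dudley and Pisier. Weighting a convergent series to produce a compact set is a familiar device.

That averages over events have Lipschitz paths was used by Talagrand \cite{Talagrand} and Bednorz \cite[proof of Theorem 3.1]{Bednorz} to prove sample boundedness. It is also known, by a different argument, that tightness in $\ell^\infty$ and uniform continuity in mean yield continuous paths; see \cite[Section 1.5]{Vaart}. Our contribution is to obtain this last fact by averaging over small balls, and to combine it with the sets $K_M$ so that the modulus estimate is never needed.

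\end{document}
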